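# Iterative algorithms for fixed point problems and variational inequalities in $L^p$: an exact solvability criterion for problems given by finitely many moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a nonexpansive self-mapping of a ball of $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$, and let $M$ be a bounded linear map onto $\mathbb R^d$. Consider any problem whose correct answers form a nonempty closed convex set determined by the image $M(F(S))$ of the fixed point set. We prove that a convergent deterministic method based on evaluations of $S$ exists if and only if an answer can be chosen continuously in $M(F(S))$. Continuity remains necessary when each evaluation reveals the whole germ of $S$. The criterion is false in Hilbert space, where Halpern type methods solve ill-posed problems. We apply it to common solutions of fixed point problems and variational inequalities whose operator has finite-dimensional range. The sufficiency proof gives an algorithm on bounded closed convex subsets of any separable uniformly convex space. For a quasi-nonexpansive $S$ with $I-S$ demiclosed at zero, it finds the nearest fixed point and solves variational inequalities over $F(S)$ with uniformly continuous, uniformly monotone operators.

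**Keywords** Monotone mappings · Quasi-nonexpansive mapping · Strong convergence · Continuous selection · Lebesgue spaces

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47J25 · 54C65 · 65J20

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. An operator $A:C\to X^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The variational inequality VI$(A,C)$ asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
We denote its solution set by $\Gamma$.

A mapping $S:C\to C$ with fixed point set $F(S)$ is

- *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$;
- *quasi-nonexpansive* if $F(S)\neq\emptyset$ and this inequality holds whenever $y\in F(S)$.

The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

In Hilbert space, strongly convergent methods for finding a point of $F(S)\cap\Gamma$ were given for Lipschitz $A$ by Nadezhkina and Takahashi [17] and by Kraikaew and Saejung [13]. Shehu and Iyiola removed the Lipschitz condition. In abridged form, their result is as follows.

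**Theorem 1.1** ([22, Theorem 3.3]) *Let $X$ be a Hilbert space, $A$ monotone and uniformly continuous on bounded sets, and $S$ quasi-nonexpansive with $I-S$ demiclosed at zero. If $F(S)\cap\Gamma\ne\emptyset$, a Halpern type double projection method with suitable parameters converges strongly to the point of $F(S)\cap\Gamma$ nearest to the starting point.*

In [22, Remark 4.3] they propose an extension to Banach spaces. Each half of the problem has such an extension; see [11] for (1.1) and [23] for nonexpansive mappings. Results that combine the two usually change the problem. They either replace the norm in the definition of quasi-nonexpansiveness by a Lyapunov functional [6, 24], or replace monotone operators by accretive ones [5]. Matsushita and Takahashi [14] do approximate the nearest fixed point of a nonexpansive mapping. However, each of their steps uses the closed convex hull of all approximate fixed points, which finitely many evaluations of $S$ do not supply. The recent query bounds for $\ell_p$-contractions in [10] concern a single approximate fixed point in finite dimension.

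We remark that Theorem 1.1 solves an *ill-posed* problem. A small change of $F(S)$ can move $F(S)\cap\Gamma$ a long way, and no constraint qualification is assumed. Our aim is to find out how much of this survives in $L^p$. We settle the question, for deterministic methods, for all problems with closed convex solution sets that see $F(S)$ through finitely many linear functionals.

Let $X=L^p[0,1]$ and $C_R=\{x\in X:\|x\|\le R\}$. Let $\mathcal K$ be the space of nonempty compact convex subsets of $\mathbb R^d$ with the Hausdorff metric. A *moment problem* consists of

- a bounded linear surjection $M:X\to\mathbb R^d$;
- an arbitrary nonempty family $\mathcal B\subset\mathcal K$;
- a map $\Phi$ assigning to each $B\in\mathcal B$ a nonempty closed convex subset of a Banach space $Z$.

Given $S$ with $M(F(S))\in\mathcal B$, the task is to find a point of $\Phi(M(F(S)))$. For example, $\Phi(B)=B\cap K$ asks for the moments of a fixed point satisfying $Mx\in K$.

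A *method* is a deterministic rule which is told $R$ and examines an unknown mapping $S:C_R\to C_R$. From the answers to its first $n\ge0$ queries it determines an output $\xi_n\in Z$ and the next query $q_{n+1}\in C_R$. An *evaluation method* receives the answer $Sq_n$. A *local method* receives the germ of $S$ at $q_n$, and hence also any derivatives that exist there and their adjoints. We impose no continuity, computability or memory restriction on the rule.

A method *solves* the problem for a class of mappings if, for every $R$ and every $S:C_R\to C_R$ in the class with $M(F(S))\in\mathcal B$, its outputs converge in norm to a point of $\Phi(M(F(S)))$.

**Theorem 1.2** *Let $1<p<\infty$ and $p\neq2$. For every moment problem in $L^p[0,1]$, the following are equivalent.*

(a) *There is a continuous $\varphi:\mathcal B\to Z$ with $\varphi(B)\in\Phi(B)$ for all $B\in\mathcal B$.*

(b) *Some evaluation method solves the problem for all quasi-nonexpansive $S$ with $I-S$ demiclosed at zero.*

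(c) *Some local method solves the problem for all nonexpansive $S$.*

Thus anchoring, line searches and regularization cannot solve any moment problem that lacks a continuous selection. For the problem of [22], with a continuous monotone operator that has finite-dimensional range and a zero, this becomes an explicit geometric test (Corollary 4.1). The sufficiency proof also gives positive results beyond moment problems (Theorem 3.3).

The closest statement of this type that we know is Bakushinskii's veto [1]: a regularization method that does not know the noise level converges only for well-posed linear problems. In Theorem 1.2 there is no noise. The geometry of $L^p$ makes exact data behave like data of unknown accuracy.

Several ingredients of the proof are borrowed. The model of computation and the adversary follow [2, 18], and the locking argument adapts that of Blum and Blum [3]. We use the two-valued functions with which Opial [19] showed that $L^p$ lacks his property. Constraints in two coordinates appear in the work of Davis and Enflo [7] on contractive sets, and averaging a gradient is the idea behind the Steiner point [21]. The main new step is Proposition 3.6. It realizes every compact convex set as $M(F(S))$ and allows that set to be changed afterwards, within prescribed bounds, without changing any earlier answer.

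Section 2 collects the tools. Section 3 contains the algorithm and the proof of Theorem 1.2. Section 4 gives examples, and Section 5 states what remains open.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$ and $p'=p/(p-1)$. A uniformly convex space is reflexive. It also has the *Kadec–Klee property*: if $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$.

**Lemma 2.1** ([8, 9]) *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex space, and let $S:C\to C$. If $S$ is quasi-nonexpansive, then $F(S)$ is closed and convex. If $S$ is nonexpansive, then $F(S)\ne\emptyset$ and $I-S$ is demiclosed at zero.*

**Lemma 2.2** ([12, Chapter III]) *Let $C$ be a nonempty closed convex subset of a reflexive space, and let $A:C\to X^*$ be monotone and continuous. A point $z\in C$ belongs to $\Gamma$ if and only if $\langle Ax,x-z\rangle\ge0$ for all $x\in C$. The set $\Gamma$ is closed and convex, and it is nonempty if $C$ is bounded.*

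**Lemma 2.3** (Bruck [4]) *Let $T_k$ be at most countably many nonexpansive self-mappings of a strictly convex Banach space with a common fixed point. If $\lambda_k>0$ and $\sum\lambda_k=1$, then $\sum\lambda_kT_k$ is nonexpansive and its fixed point set is $\bigcap F(T_k)$.*

**Lemma 2.4** (Michael [15]) *Let $\Psi$ map a metric space into the nonempty subsets of a Banach space. Suppose that $\Psi$ is lower semicontinuous, that is, $\operatorname{dist}(\xi,\Psi(B'))\to0$ as $B'\to B$ whenever $\xi\in\Psi(B)$. Then there is a continuous $\varphi$ with $\varphi(B)\in\overline{\operatorname{conv}}\,\Psi(B)$ for all $B$.*

**Lemma 2.5** *Let $\Omega\subset[0,1]$ be measurable and let $\mathcal H$ be a finite set of integrable functions.*

(i) *The set $\Omega$ splits into two parts, each carrying half of $\int_\Omega h$ for every $h\in\mathcal H$.*

(ii) *For every Borel probability $\lambda$ on a Polish space $\Sigma$, there is a measurable $\phi:\Omega\to\Sigma$ such that*
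$$\int_\Omega h\cdot(f\circ\phi)=\int_\Omega h\cdot\int_\Sigma f\,d\lambda$$
*for all $h\in\mathcal H$ and all bounded Borel $f$.*

*Proof* Part (i) follows from Lyapunov's convexity theorem [20, Theorem 5.5]. Repeated halving gives a map into $\{0,1\}^{\mathbb N}$ that satisfies the identity in (ii) for the coin-tossing measure and indicators of cylinders. The monotone class theorem extends it to bounded Borel functions. Now compose with a Borel map that carries the coin-tossing measure to $\lambda$. ∎

**Lemma 2.6** (i) *In any normed space and for any $\tau\ge0$, the map $y\mapsto(1-\tau/\|y\|)_+\,y$, with value $0$ at $0$, is nonexpansive.*

(ii) *Give $\mathbb R^2$ the norm $(|a|^p+\beta|b|^p)^{1/p}$, where $\beta>0$, and let $h\in\mathbb R$. Consider the map that fixes $(a,b)$ if $b-a\le h$, and otherwise sends it to $(t,t+h)$ with $t=(a+\beta(b-h))/(1+\beta)$. This map is nonexpansive.*

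(iii) *For $\eta>0$, the map $(a,b)\mapsto\frac{a+\eta^{p-1}b}{1+\eta^p}(1,\eta)$ is a nonexpansive projection of $\ell_p^2$ onto the line $b=\eta a$.*

*Proof* (i) Let $\|y\|\ge\|y'\|$. If $\|y'\|\le\tau$, the images are at distance $(\|y\|-\tau)_+\le\|y-y'\|$. Otherwise their distance is at most
$$\Big(1-\frac\tau{\|y\|}\Big)\|y-y'\|+\frac\tau{\|y\|}\big(\|y\|-\|y'\|\big)\le\|y-y'\|.$$
(ii) The map is continuous, and it is affine on each of two half-planes. Its linear parts are the identity and weighted averaging, which has norm one by Jensen's inequality. Part (iii) follows from Hölder's inequality. ∎

## 3 Main result

### 3.1 A Krasnoselskii–Galerkin method

In this subsection $X$ is any separable uniformly convex space, and $C$ is nonempty, bounded, closed and convex. Let $S:C\to C$ be quasi-nonexpansive with $I-S$ demiclosed at zero. Let $A:C\to X^*$ be monotone and uniformly continuous. Then $A$ is bounded on $C$.

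**Algorithm 3.1**

1. Choose $u\in X$ and a dense sequence $(u_i)$ in $C$. Set $n=1$.
2. For each $i\le n$, start from $v=u_i$ and repeat $v\leftarrow\frac12(v+Sv)$ until $\|v-Sv\|\le1/n$. Call the result $v_{n,i}$.
3. Set $F_n=\operatorname{conv}\{v_{n,1},\dots,v_{n,n}\}$.
4. For $k\le n$, let $x_{n,k}$ be the minimizer over $F_n$ of
$$f_k(x)=\|x-u\|^2+k\max_{i\le k}\langle Au_i,x-u_i\rangle_+ .$$
5. Set $n\leftarrow n+1$ and go to Step 2.

**Lemma 3.1** *Algorithm 3.1 is well defined, and each iteration uses finitely many evaluations of $S$ and $A$.*

*Proof* Let $z\in F(S)$ and $v^{l+1}=\frac12(v^l+Sv^l)$. Then $\|Sv^l-z\|\le\|v^l-z\|$, and $\|v^l-z\|$ decreases to a limit. Uniform convexity gives $v^l-Sv^l\to0$, so Step 2 terminates. In Step 4, $f_k$ is continuous and strictly convex, and $F_n$ is compact and convex. ∎

The sets $F_n$ converge to $F(S)$ in the sense of Mosco [16], although the inner iterations need not converge.

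**Lemma 3.2** (i) *Every $z\in F(S)$ is the strong limit of points $z_n\in F_n$.*

(ii) *If $w_n\in F_n$, every weak cluster point of $(w_n)$ lies in $F(S)$.*

(iii) *For every bounded linear $M:X\to\mathbb R^d$, we have $M(F_n)\to M(F(S))$ in $\mathcal K$.*

*Proof* Part (i) follows from $\|v_{n,i}-z\|\le\|u_i-z\|$ and density.

A functional $f\in X^*$ attains its maximum over $F_n$ at some $v_{n,i_n}$. By demiclosedness, all weak cluster points of these maximizers lie in $F(S)$. Hence
$$\limsup_n\max_{F_n}f\le\max_{F(S)}f.$$
Since $F(S)$ is closed and convex, separation gives (ii).

By (ii) and weak compactness, $\max_{w\in F_n}\operatorname{dist}(Mw,M(F(S)))\to0$. By (i), the 1-Lipschitz functions $\operatorname{dist}(\cdot,M(F_n))$ tend to zero pointwise on the compact set $M(F(S))$, hence uniformly. This proves (iii). ∎

**Theorem 3.3** *Under the assumptions of this subsection, the following hold in norm.*

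(a) *Suppose $F(S)\cap\Gamma\ne\emptyset$, and let $z$ be its point nearest to $u$. Then $\lim_k\lim_nx_{n,k}=z$.*

(b) *Suppose $\Gamma=C\cap K$, where $K$ is a closed convex set whose interior meets $F(S)$. Then $x_{n,n}\to z$. In particular, for $A=0$ this sequence converges to the fixed point nearest to $u$.*

(c) *Suppose $\langle Ax-Ay,x-y\rangle\ge\omega(\|x-y\|)$ on $C$, where $\omega$ is strictly increasing and $\omega(0)=0$. Then the solutions of* VI$(A,F_n)$ *converge to the solution of* VI$(A,F(S))$.

*Proof* We begin with an observation for (a) and (b). Suppose that $(w_k)\subset C$ has all its weak cluster points in $F(S)$, and that
$$\limsup_k f_k(w_k)\le\|z-u\|^2.\tag{3.1}$$
Every weak cluster point $w$ then satisfies $\langle Au_i,u_i-w\rangle\ge0$ for all $i$. By density and Lemma 2.2, $w\in\Gamma$. Also $\|w-u\|\le\|z-u\|$, so $w=z$. The Kadec–Klee property and (3.1) give $w_k\to z$.

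(a) Let $x_k$ be the unique minimizer of $f_k$ on $F(S)$. Lemma 3.2(i) gives $\limsup_nf_k(x_{n,k})\le f_k(x_k)$. By Lemma 3.2(ii) and weak lower semicontinuity, $x_{n,k}\rightharpoonup x_k$. The penalty term is itself weakly lower semicontinuous, so $\limsup_n\|x_{n,k}-u\|\le\|x_k-u\|$. Thus $x_{n,k}\to x_k$.

The penalty vanishes on $\Gamma$. Hence $f_k(x_k)\le\|z-u\|^2$, and the observation gives $x_k\to z$.

(b) Take $z^\circ\in F(S)\cap\operatorname{int}K$ and $0<t<1$. The point $z^t=(1-t)z+tz^\circ$ lies in $F(S)\cap\operatorname{int}K$. Its approximations from Lemma 3.2(i) therefore lie in $\Gamma$ eventually. Hence $\limsup f_n(x_{n,n})\le\|z^t-u\|^2$. Let $t\to0$ and apply the observation.

(c) The solutions $w_n\in F_n$ and $w\in F(S)$ exist by Lemma 2.2, and they are unique by the assumption on $A$. Take $z_n\in F_n$ with $z_n\to w$. Since $\langle Aw_n,w_n-z_n\rangle\le0$,
$$\omega(\|w_n-w\|)\le\langle Aw_n,z_n-w\rangle-\langle Aw,w_n-w\rangle .$$
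The first term tends to zero. By Lemma 3.2(ii), $\liminf\langle Aw,w_n-w\rangle\ge0$. Thus $w_n\to w$. ∎

Part (c) treats the problem of Yamada [26] with a monotone, rather than accretive, operator. Once Lemma 3.2 is available, its proof is Mosco's stability argument.

### 3.2 A resisting construction in $L^p$

From now on $X=L^p[0,1]$, with $1<p<\infty$ and $p\ne2$. Write $Mx=\int x\mu$, where $\mu\in L^{p'}([0,1];\mathbb R^d)$.

Let $W$ be the space of real arrays $w=(w_{j,i})$, with $j\ge0$ and $1\le i\le d$, in the product topology. We write $w_j\in\mathbb R^d$ for the $j$th row. Let $\nu$ be the probability under which the entries are independent with density $\frac12e^{-|t|}$. Put $Y=L^p(W,\nu)$, and define $D:Y\to W$ by
$$(Dy)_{j,i}=\int\operatorname{sign}(w_{j,i})\,y(w)\,d\nu(w).$$
The $j$th row of $Dy$ is denoted by $D_jy$.

The first lemma provides copies of $Y$ that are visible to $M$ but invisible to a given finite set of queries. It is the only place where $p\neq2$ is used.

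**Lemma 3.4** *There are disjoint sets $\Omega_*,\Omega_0,\Omega_1,\ldots\subset[0,1]$, a unit vector $e\in\ker M$ supported in $\Omega_*$, and a basis of $\mathbb R^d$ with the following property. For every $j\ge0$ and every finite $Q\subset X$, there are a linear isometric embedding $\iota_j:Y\to L^p(\Omega_j)$ and a linear map $\Pi_j:X\to Y$ such that*
$$\|\Pi_jx\|\le\|x1_{\Omega_j}\|,\qquad\Pi_j\iota_j=I,\qquad\Pi_jq=0\quad(q\in Q),\qquad M\iota_j=2^{-j/p'}D_j .$$
*The last identity is written in the coordinates of that basis.*

*Proof* Simple functions are dense and $M$ is onto. Hence finitely many vectors $M1_G$ span $\mathbb R^d$. Passing to the atoms of the algebra generated by these sets $G$, we find disjoint sets $\Omega^1,\dots,\Omega^d$ for which the vectors $a_i=\int_{\Omega^i}\mu$ form a basis.

By Lemma 2.5(i), $\Omega^i$ contains disjoint sets $\Omega^i_j$, $j\ge0$, carrying the fraction $2^{-j-2}$ of both its measure and $a_i$. Put $\Omega_j=\bigcup_i\Omega^i_j$. The complement $\Omega_*$ of $\bigcup_j\Omega_j$ has positive measure. Halve it by Lemma 2.5(i), with respect to the components of $\mu$, and let $e=\pm|\Omega_*|^{-1/p}$ on the two halves.

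Let $g$ equal $2^{1/(p-1)}\gamma$ on $[0,\frac13)$ and $-\gamma$ on $[\frac13,1]$, where $\gamma>0$ is chosen so that $\int|g|^p=1$. With $g^*=|g|^{p-2}g$, we have
$$\int_0^1g^*=0,\qquad\kappa:=\int_0^1g=\frac\gamma3\big(2^{1/(p-1)}-2\big)\ne0 .$$

Fix $j$ and $Q$. Apply Lemma 2.5(ii) on each $\Omega_j^i$, with $\Sigma=W\times[0,1]$ and $\lambda=\nu\otimes dt$. Let $\mathcal H$ consist of $1$, the components of $\mu$ and the elements of $Q$. Denote the resulting map by $\phi_i$, and write $\sigma_i(w)=\operatorname{sign}(w_{j,i})$. For $y\in Y$ and $y^*\in L^{p'}(\nu)$, define on $\Omega^i_j$
$$\iota_jy=|\Omega_j|^{-1/p}\big((\sigma_iy)\otimes g\big)\circ\phi_i,\qquad
\iota_j'y^*=|\Omega_j|^{-1/p'}\big((\sigma_iy^*)\otimes g^*\big)\circ\phi_i ,$$
and set both functions equal to zero outside $\Omega_j$.

Taking $h=1$ in Lemma 2.5(ii) shows that both maps are isometric and that $\langle\iota_j'y^*,\iota_jy\rangle=\langle y^*,y\rangle$. Thus the adjoint $\Pi_j$ of $\iota_j'$ has the first two properties.

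Taking $h=q\in Q$ and using $\int g^*=0$ gives $\langle\iota'_jy^*,q\rangle=0$ for all bounded $y^*$. Hence $\Pi_jq=0$.

Finally, taking the components of $\mu$ for $h$ gives, first for bounded $y$ and then by density,
$$M\iota_jy=\kappa|\Omega_j|^{-1/p}\,2^{-j-2}\sum_i(Dy)_{j,i}\,a_i .$$
Since $|\Omega_j|=2^{-j}|\Omega_0|$, the required basis is $\frac14\kappa|\Omega_0|^{-1/p}a_i$, $1\le i\le d$. ∎

We use these coordinates and their maximum norm on $\mathbb R^d$. This does not change the topology of $\mathcal K$.

Fix $r>0$ and put
$$P=\{v\in W:|v_{j,i}|\le r2^{-j}\text{ for all }j,i\},\qquad b(w)=r\sum_{j,i}2^{-j}|w_{j,i}|.$$
The set $P$ is compact and convex, and $b\in Y$. For $v\in P$, the function $\ell_v(w)=\sum v_{j,i}w_{j,i}$ satisfies $|\ell_v|\le b$ and $D\ell_v=v$.

Let $\Theta$ be the countable set of finitely supported rational arrays. For a nonempty compact convex $U\subset P$, put $h_U(\theta)=\max_{v\in U}\langle\theta,v\rangle$ and
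$$\mathcal L(U)=\{y\in Y:\ y(w+\theta)-y(w)\le h_U(\theta)\ \text{a.e., for every }\theta\in\Theta\}.$$
This is well defined because finitely supported translations preserve $\nu$-null sets. Informally, $\mathcal L(U)$ consists of the functions whose gradient lies in $U$, and $D$ takes the mean gradient.

**Lemma 3.5** *We have $\ell_v\in\mathcal L(U)$ for $v\in U$, and $Dy\in U$ for $y\in\mathcal L(U)$. Moreover, $\mathcal L(U)$ is the fixed point set of a nonexpansive self-mapping of $Y$.*

*Proof* The first assertion is immediate. For finitely supported $\theta$, put
$$\beta_\theta(w)=\exp\sum_{j,i}\big(|w_{j,i}|-|w_{j,i}+\theta_{j,i}|\big).$$
If $y\in\mathcal L(U)$, $\theta\in\Theta$ and $t>0$ is rational, a change of variables gives
$$h_U(\theta)\ge\int\frac{y(w+t\theta)-y(w)}t\,d\nu=\int y\,\frac{\beta_{-t\theta}-1}t\,d\nu .$$
The last quotient is uniformly bounded for $t\le1$, and it tends a.e. to $\sum\theta_{j,i}\operatorname{sign}(w_{j,i})$ as $t\to0$. Hence $\langle\theta,Dy\rangle\le h_U(\theta)$. By continuity this holds for every finitely supported real $\theta$. These are all the continuous linear functionals on $W$, so $Dy\in U$.

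For the last assertion, fix $\theta\in\Theta$ with an entry $\theta_{j,i}\ne0$. Split $W$ into two sets according to the parity of $\lfloor w_{j,i}/\theta_{j,i}\rfloor$. If $W'$ is either one, then $W'+\theta$ is the other, and
$$\|y\|^p=\int_{W'}\big(|y(w)|^p+\beta_\theta(w)|y(w+\theta)|^p\big)\,d\nu .$$
Apply the map of Lemma 2.6(ii), with $\beta=\beta_\theta(w)$ and $h=h_U(\theta)$, to each pair $(y(w),y(w+\theta))$, $w\in W'$. This operation fixes $\ell_v$ for $v\in U$ and defines a nonexpansive self-mapping of $Y$. Its fixed points are the functions satisfying the inequality for $\theta$ on $W'$. Combine these countably many mappings by Lemma 2.3. ∎

We now describe a game. A *play* starts with a *current set* $B_0\in\mathcal K$ contained in $[-r,r]^d$, and the index $0$ is marked as used. It continues with an infinite sequence of moves of two kinds.

- In a *query*, a point $q\in C_R$ is named, and a germ at $q$ must be given as the answer.
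- In a *switch* $(j,B)$, an unused index $j\ge1$ is marked as used. The current set is replaced by a set $B\in\mathcal K$ at Hausdorff distance at most $r4^{-j}$ from it.

Indices may be used in any order. No index is used twice and $\mathcal K$ is complete, so the current sets converge to some $B_\infty\in\mathcal K$.

**Proposition 3.6** *There are a radius $R=R(r)$ and a rule for answering each query, without knowledge of later moves, with the following property. For every play there is a nonexpansive $S:C_R\to C_R$ whose germs at the queries are the given answers, and which satisfies $M(F(S))=B_\infty$.*

*Proof* **Step 1: fixed objects.** Let $E$ be the $\ell_p$-sum of copies of $Y$ indexed by $j\ge0$. Put $\eta_j=2^{-j/p}$ and
$$O=\{y\in E:|y_j|\le\eta_jb\ \text{a.e., for all }j\}.$$
Let $V:E\to O$ be pointwise truncation, which is nonexpansive. Every $y\in O$ has norm at most $L:=2^{1/p}\|b\|$. Put $R=6L+1$, and choose $c\in(0,\frac12]$ with
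$$c(6pL)^p\le\tfrac14.\tag{3.2}$$

Let $\Lambda=\sum_j(\eta_j\|b\|)^{1/2}$ and $\tau(s)=(cLs/(2\Lambda))^2$ for $0\le s\le1$. Define $N:O\times[0,1]\to O$ by
$$N(y,s)_j=\big(1-\tau(s)/\|y_j\|\big)_+\,y_j .$$
Then $N(y,0)=y$, and $N(\cdot,s)$ is nonexpansive by Lemma 2.6(i). For $s'\le s$,
$$\|N(y,s)-N(y,s')\|\le\int_{\tau(s')}^{\tau(s)}\#\{j:\|y_j\|>a\}\,da\le\int_{\tau(s')}^{\tau(s)}\frac{\Lambda}{\sqrt a}\,da=cL(s-s').\tag{3.3}$$

Finally, put $\zeta(x)=\int_{\Omega_*} x|e|^{p-2}e$. Then $\zeta(e)=1$ and $|\zeta(x)|\le\|x1_{\Omega_*}\|$.

**Step 2: data built during the play.** We maintain a function $\psi:\mathbb R\to\mathbb R$, initially $\psi(t)=t/2$, and write
$$s(t)=\min\{1,|\psi(t)|\}^p .$$

At the $n$th query $q_n$, let $t_n=\zeta(q_n)$. Earlier queries have produced compact intervals $I_1,\dots,I_{n-1}$ on which $\psi$ does not vanish. If $\psi(t_n)=0$, add to $\psi$ the function
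$$2^{-n-2}\min\{1,\operatorname{dist}(\cdot,I_1\cup\dots\cup I_{n-1})\},$$
where the minimum is $1$ for $n=1$. Now $\psi(t_n)\ne0$. Choose a compact interval $I_n$, with $t_n$ in its interior, on which $\psi$ does not vanish. Put $\delta_n=\min_{I_n}s>0$.

The function $\psi$ is never changed on $I_n$ afterwards. The successive functions $\psi$ converge uniformly. Each of them, and their limit, has difference quotients in $[\frac14,\frac34]$ and satisfies $|\psi(t)-t/2|\le\frac14$. In particular, each has exactly one zero.

Denote the $k$th switch by $(j_k,B_k)$, and regard the start as switch $0$, with $j_0=0$. At switch $k$ we do three things.

First, choose $\iota_{j_k}$ and $\Pi_{j_k}$ by Lemma 3.4, with $Q$ the set of earlier queries.

Second, let $s_k>0$ be the minimum of $1$ and the numbers $\delta_n$ defined so far.

Third, put
$$U_k=\Big\{v\in P:\ \sum_{i=0}^l2^{-j_i}v_{j_i}\in B_l\ \text{ for }0\le l\le k\Big\}.$$
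Given $z_k\in B_k$, we can choose backwards points $z_{l-1}\in B_{l-1}$ with $\|z_l-z_{l-1}\|_\infty\le r4^{-j_l}$. Set $z_{-1}=0$ and $v_{j_l}=2^{j_l}(z_l-z_{l-1})$, and let the other rows of $v$ be zero. Then $v\in U_k$. Hence $U_k$ is nonempty, compact and convex, and
$$\Big\{\sum_{i=0}^k2^{-j_i}v_{j_i}:v\in U_k\Big\}=B_k.\tag{3.4}$$
By Lemmas 3.5, 2.6(iii) and 2.3, we can choose a nonexpansive $T_k:E\to E$ that changes only the components $0$ and $j_k$ and has
$$F(T_k)=\{y\in E:\ y_0\in\mathcal L(U_k),\ y_{j_k}=\eta_{j_k}y_0\}.$$

**Step 3: the mapping.** The following definition applies both to the data available at a finite time and to the final data of the play.

Let $J$ be the set of used indices and $U=\bigcap_kU_k$, which is nonempty by compactness. Let $\Pi x\in E$ have components $\Pi_jx$ for $j\in J$ and $0$ otherwise. Let $\iota y=\sum_{j\in J}\iota_jy_j$. Define
$$H(y,s)=(1-cs)y+c\sum_k2^{-k-1}(s_k-s)_+\,(T_ky-y)$$
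and
$$Sx=\iota H\big(N(V\Pi x,s(t)),\,s(t)\big)+(t-\psi(t))\,e,\qquad t=\zeta(x).\tag{3.5}$$
The vector to which $\iota$ is applied has no nonzero components outside $J$.

After updating $\psi$ at the $n$th query, we answer with the germ at $q_n$ of (3.5), formed from the data then available.

**Step 4: $S$ is a nonexpansive self-mapping of $C_R$.** Choose $v\in U$, and let $\bar y_j=\eta_j\ell_v$ for $j\in J$ and $\bar y_j=0$ otherwise. Then $\bar y\in O$ is fixed by every $T_k$. Consequently $\|T_ky-y\|\le2\|y-\bar y\|\le4L$ on $O$.

The mapping $H(\cdot,s)$ is a combination of the identity and the $T_k$ with nonnegative coefficients of sum $1-cs$. It is therefore $(1-cs)$-Lipschitz. For $y\in O$ we have $\|H(y,s)\|\le3L$, and $H(y,\cdot)$ is $5cL$-Lipschitz.

Take $x,x'\in X$. Put $y=V\Pi x$, $t=\zeta(x)$ and $s=s(t)=\rho^p$ with $\rho\ge0$, and define $y',t',s'$ similarly. We may assume $s\ge s'$. Then $s-s'\le p\rho^{p-1}|t-t'|$. Using (3.3), we obtain
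$$\Delta:=\|H(N(y,s),s)-H(N(y',s'),s')\|\le(1-cs)\|y-y'\|+6cLp\rho^{p-1}|t-t'| .$$
If $\rho>0$, the last term equals $cs\cdot6pL|t-t'|/\rho$. Convexity of the $p$th power and (3.2) give
$$\Delta^p\le(1-cs)\|y-y'\|^p+c(6pL)^p|t-t'|^p\le\|y-y'\|^p+\tfrac14|t-t'|^p .$$
The final bound also holds if $\rho=0$.

The function $t-\psi(t)$ is $\frac34$-Lipschitz, and the sets $\Omega_*,\Omega_j$ are disjoint. Therefore
$$\|Sx-Sx'\|^p\le\Delta^p+(\tfrac34)^p|t-t'|^p\le\|\Pi(x-x')\|^p+|\zeta(x-x')|^p\le\|x-x'\|^p .$$
Also $\|Sx\|\le3L+\frac12\|x\|+\frac14$. Hence $S(C_R)\subset C_R$, and every fixed point of $S$ in $X$ lies in $C_R$.

**Step 5: the answers remain correct.** Consider the neighbourhood of $q_n$ given by
$$\zeta(x)\in I_n,\qquad\|x-q_n\|\le\tau(\delta_n).$$
On this neighbourhood, later moves do not change $\psi(\zeta(x))$, and $s=s(\zeta(x))\ge\delta_n$.

Let switch $k$ come after the $n$th query. Since $\Pi_{j_k}q_n=0$,
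$$\|(V\Pi x)_{j_k}\|\le\|\Pi_{j_k}x\|\le\|x-q_n\|\le\tau(s).$$
Thus $N$ annihilates this component. Since $s_k\le\delta_n\le s$, the term containing $T_k$ also vanishes. The final mapping therefore agrees, on the whole neighbourhood, with the mapping used to answer the query.

**Step 6: the fixed points.** Let $Sx=x$. Applying $\zeta$ shows that $\zeta(x)$ is the zero $t_*$ of $\psi$. With $y=\Pi x$, we then have $y=H(Vy,0)$ and $x=\iota y+t_*e$.

Since $H(\cdot,0)$ is nonexpansive and fixes $\bar y$, we get $\|y-\bar y\|\le\|Vy-\bar y\|$. Truncation moves every value that it changes strictly closer to the corresponding value of $\bar y\in O$. Hence $Vy=y$. All $s_k$ are positive, so Lemma 2.3 gives $T_ky=y$ for every $k$.

Conversely, every common fixed point $y\in O$ of the $T_k$ that vanishes outside $J$ gives a fixed point $\iota y+t_*e$ of $S$. Thus
$$F(S)=\Big\{t_*e+\sum_{j\in J}\eta_j\,\iota_jy_0:\ y_0\in\bigcap_k\mathcal L(U_k),\ |y_0|\le b\Big\}.$$
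Since $\eta_j2^{-j/p'}=2^{-j}$, Lemmas 3.4 and 3.5 give
$$M(F(S))=\Big\{\sum_{j\in J}2^{-j}v_j:v\in U\Big\}.\tag{3.6}$$

If there are finitely many switches, this set is $B_\infty$ by (3.4). Otherwise, the partial sums in (3.4) converge uniformly on $P$ to the sum in (3.6), which is therefore continuous on $P$. It follows that (3.6) is contained in $B_\infty$.

Conversely, given $z\in B_\infty$, use (3.4) to choose $v^k\in U_k$ whose $k$th partial sums tend to $z$. Any cluster point of $(v^k)$ in $P$ lies in $U$ and has sum $z$. Hence $M(F(S))=B_\infty$. ∎

### 3.3 Proof of Theorem 1.2

**(a) ⇒ (b).** Run Steps 2 and 3 of Algorithm 3.1 on $C_R$ for $n=1,2,\dots$. After iteration $n$, choose $B_n\in\mathcal B$ whose distance from $M(F_n)$ is within $1/n$ of the infimum. Output $\varphi(B_n)$ until the next iteration is complete. If $B=M(F(S))\in\mathcal B$, Lemma 3.2(iii) gives $B_n\to B$. The outputs therefore converge to $\varphi(B)$.

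**(b) ⇒ (c).** This follows from Lemma 2.1, because a germ determines a value.

**(c) ⇒ (a).** Fix a local method that solves the problem. For each $r>0$, give it the radius $R(r)$, let it name the queries in the game, and answer them by Proposition 3.6.

A *position* $\pi$ is a finite initial part of such a play, including the value of $r$. Let $\xi(\pi)$ be the method's latest output. An *$m$-continuation* of $\pi$ is a position extending $\pi$ in which all new switches have index greater than $m$.

Call $(\pi,m)$ *$\varepsilon$-locked* if all indices used in $\pi$ are at most $m$ and
$$\|\xi(\pi')-\xi(\pi)\|\le\varepsilon\quad\text{for every $m$-continuation $\pi'$ of $\pi$}.$$

**Claim 1.** *Let $\pi$ have current set $B\in\mathcal B$ and use no index above $m$. For every $\varepsilon>0$ there are an $m$-continuation $\pi'$ with current set $B$ and an integer $m'\ge m$ such that $(\pi',m')$ is $\varepsilon$-locked.*

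Suppose not, and start with $(\pi_0,m_0)=(\pi,m)$. Assume that $\pi_i$ is an $m$-continuation of $\pi$ with current set $B$, using no index above $m_i\ge m$.

The pair $(\pi_i,m_i+1)$ is not $\varepsilon$-locked. So some $(m_i+1)$-continuation changes the output by more than $\varepsilon$. Its current set is within
$$\sum_{j>m_i+1}r4^{-j}\le r4^{-(m_i+1)}$$
of $B$, and the index $m_i+1$ is still unused. Append the switch $(m_i+1,B)$ to obtain $\pi_{i+1}$, and let $m_{i+1}$ be the largest index used.

This produces a play with infinitely many queries and $B_\infty=B$. By Proposition 3.6, it records the run of the method on a nonexpansive $S$ with $M(F(S))=B\in\mathcal B$. The outputs are not Cauchy, which is a contradiction. Claim 1 is proved.

For $B\in\mathcal B$, let $\Psi(B)$ be the set of $\xi\in\Phi(B)$ with the following property: for every $\varepsilon>0$ there is an $\varepsilon$-locked pair $(\pi,m)$ with current set $B$ and $\|\xi(\pi)-\xi\|\le\varepsilon$.

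**Claim 2.** *Let $(\pi,m)$ be $\varepsilon$-locked, and let $B'\in\mathcal B$ be within $r4^{-m-1}$ of its current set. Then some $\xi'\in\Psi(B')$ satisfies $\|\xi'-\xi(\pi)\|\le\varepsilon$.*

Append the switch $(m+1,B')$ and apply Claim 1 repeatedly. We obtain $(1/i)$-locked pairs $(\pi_i,m_i)$ with current set $B'$ and $m<m_1\le m_2\le\cdots$. Each $\pi_{i+1}$ is an $m_i$-continuation of $\pi_i$, and all are $m$-continuations of $\pi$. Hence $\xi(\pi_i)$ converges to a point $\xi'$ with
$$\|\xi'-\xi(\pi_i)\|\le1/i,\qquad\|\xi'-\xi(\pi)\|\le\varepsilon .$$

If we continue $\pi_i$ with queries only, Proposition 3.6 gives an instance with $M(F(S))=B'$. The outputs stay within $1/i$ of $\xi(\pi_i)$ and converge to a point of $\Phi(B')$. Thus $\operatorname{dist}(\xi',\Phi(B'))\le2/i$ for all $i$. Since $\Phi(B')$ is closed, $\xi'\in\Phi(B')$, and so $\xi'\in\Psi(B')$. Claim 2 is proved.

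Every $B\in\mathcal B$ is a possible starting set when $r$ is large. Claims 1 and 2 therefore show that $\Psi(B)\neq\emptyset$.

If $\xi\in\Psi(B)$ and $\varepsilon>0$, Claim 2 gives $\operatorname{dist}(\xi,\Psi(B'))\le2\varepsilon$ for all $B'\in\mathcal B$ near $B$. So $\Psi$ is lower semicontinuous. Lemma 2.4 provides a continuous $\varphi$ with
$$\varphi(B)\in\overline{\operatorname{conv}}\,\Psi(B)\subset\Phi(B).$$
This completes the proof. ∎

## 4 Examples

We return to the problem of [22] in $X=L^p[0,1]$, with $1<p<\infty$ and $p\ne2$. Let $A:X\to X^*$ be continuous and monotone, with finite-dimensional range. Assume that $A$ has a zero but is not identically zero. Let the components of $M$ be a basis of the span of its range.

For $k\in\ker M$, monotonicity gives $\langle A(x+k)-Ay,x-y\rangle\ge0$ for all $x,y$. Taking $y=x-th$ and letting $t\downarrow0$ shows that $A(x+k)=Ax$. Thus $A$ factors through $M$, and in particular it is uniformly continuous on bounded sets. Its zero set is $M^{-1}(K)$ for a nonempty closed convex set $K\ne\mathbb R^d$.

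If $A$ has a zero $x_0$ in $C_R$, the solution set of VI$(A,C_R)$ is
$$\Gamma=C_R\cap M^{-1}(K).$$
Indeed, zeros in $C_R$ are solutions. If $x\ne x_0$ is a solution, the open segment from $x_0$ to $x$ consists of solutions interior to $C_R$. These are zeros of $A$, so $Ax=0$ by continuity.

**Corollary 4.1** *Fix such an operator $A$. Consider all $R>0$ and all nonexpansive $S:C_R\to C_R$ having a fixed point that is a zero of $A$.*

(i) *A method whose outputs always converge to $Mx$ for some $x\in F(S)\cap\Gamma$ exists if and only if the boundary of $K$ in $\mathbb R^d$ contains no nondegenerate segment.*

(ii) *No method with outputs in $X$ always converges, even weakly, to a point of $F(S)\cap\Gamma$.*

*Both statements hold for evaluation methods and for local methods, with complete knowledge of $A$.*

*Proof* (i) This is the moment problem $\Phi(B)=B\cap K$ on $\mathcal B=\{B\in\mathcal K:B\cap K\ne\emptyset\}$.

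Suppose $[a,b]\subset\partial K$ with $a\ne b$. A supporting hyperplane at the midpoint contains the segment. Let $n$ be its outer normal. For $t>0$,
$$[a,b+tn]\cap K=\{a\},\qquad[a+tn,b]\cap K=\{b\}.$$
Both segments tend to $[a,b]$ as $t\to0$. Hence $\Phi$ has no continuous selection.

Suppose instead that $\partial K$ contains no segment, and let $B_n\to B$ in $\mathcal B$. If $B$ meets $\operatorname{int}K$, then $B\cap\operatorname{int}K$ is dense in $B\cap K$, and each of its points is a limit of points of $B_n\cap K$. Otherwise $B\cap K$ is a convex subset of $\partial K$, hence a single point. By compactness, every choice of points in $B_n\cap K$ converges to it.

Thus $\Phi$ is lower semicontinuous, and it has a continuous selection by Lemma 2.4. Theorem 1.2 gives both directions.

(ii) Append to $M$ one more linearly independent functional. A weakly convergent method would solve the moment problem above for $K\times\mathbb R$. The boundary of this set contains a line, so no continuous selection exists. ∎

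For example, with $d=2$, the moments of a fixed point satisfying $Mx\in K$ can be found when $K$ is a disc, but not when $K$ is a square.

**Example 4.2** Let $Ax=(\int_0^1x)_+\cdot1$, so that $\Gamma=\{x\in C_R:\int x\le0\}$. If some fixed point has negative mean, the sequence $(x_{n,n})$ of Algorithm 3.1 converges strongly to the nearest common solution. If we know only that some fixed point has nonpositive mean, no method always converges to a common solution, even weakly. So the interior condition in Theorem 3.3(b) cannot be dropped, and the two limits in Theorem 3.3(a) cannot be replaced by one.

**Example 4.3** Let $Mx=\int_0^1x$. The largest and smallest means of a fixed point depend continuously on $M(F(S))$, so both can be computed in the limit. The indicator of the condition $0\in M(F(S))$ is discontinuous. Hence no method decides in the limit whether $S$ has a fixed point of mean zero.

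*Remark 4.4* Theorem 1.2 is false for $p=2$. Let $P_G$ denote the metric projection onto $G$, and let $K$ be closed and convex. Halpern's iteration with weights $1/(n+1)$, applied to $\frac12(SP_{C_R}+P_{M^{-1}(K)})$, converges strongly to a point of $F(S)\cap M^{-1}(K)$ whenever this set is nonempty, by [25] and Lemma 2.3. This includes the square.

## 5 Final remarks

We have shown that a moment problem for nonexpansive mappings in $L^p[0,1]$, with $1<p<\infty$ and $p\ne2$, has a convergent deterministic method exactly when its solution map has a continuous selection. This separates the conclusions of Theorem 1.1 into two parts. On bounded feasible sets in separable uniformly convex spaces, the nearest fixed point can still be computed from evaluations, and so can the nearest common solution under an interior condition. Convergence without a qualification fails in $L^p$, for every operator covered by Corollary 4.1.

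The necessity proof does not cover randomized methods or problems that depend on infinitely many moments. Some restriction of the second kind is unavoidable: the condition $0\in F(S)$ is unstable, yet one evaluation decides it. We claim no convergence rate for Algorithm 3.1, whose cost per iteration grows. It would be useful to find a more economical version and to determine which other spaces obey the same criterion.

## References

1. Bakushinskii, A.B.: Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput. Math. Math. Phys. **24**(4), 181–182 (1984)
2. Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O., Seidel, M.: Computing spectra – On the Solvability Complexity Index hierarchy and towers of algorithms. arXiv:1508.03280
3. Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Inform. Control **28**, 125–155 (1975)
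4. Bruck, R.E.: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Amer. Math. Soc. **179**, 251–262 (1973)
5. Chidume, C.E., Chidume, C.O., Ali, B.: Approximation of fixed points of nonexpansive mappings and solutions of variational inequalities. J. Inequal. Appl. **2008**, Article ID 284345
6. Cholamjiak, P.: A hybrid iterative scheme for equilibrium problems, variational inequality problems, and fixed point problems in Banach spaces. Fixed Point Theory Appl. **2009**, Article ID 719360
7. Davis, W.J., Enflo, P.: Contractive projections on $\ell_p$ spaces. In: Analysis at Urbana I, London Math. Soc. Lecture Note Ser. 137, pp. 151–161. Cambridge University Press (1989)
8. Dotson, W.G.: Fixed points of quasi-nonexpansive mappings. J. Austral. Math. Soc. **13**, 167–170 (1972)
9. Goebel, K., Kirk, W.A.: Topics in Metric Fixed Point Theory. Cambridge University Press (1990)
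10. Haslebacher, S., Lill, J., Schnider, P., Weber, S.: Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089
11. Iusem, A.N., Nasri, M.: Korpelevich's method for variational inequality problems in Banach spaces. J. Global Optim. **50**, 59–76 (2011)
12. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
13. Kraikaew, R., Saejung, S.: Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **163**, 399–412 (2014)
14. Matsushita, S., Takahashi, W.: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl. Math. Comput. **196**, 422–425 (2008)
15. Michael, E.: Continuous selections. I. Ann. of Math. **63**, 361–382 (1956)
16. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
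17. Nadezhkina, N., Takahashi, W.: Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings. SIAM J. Optim. **16**, 1230–1241 (2006)
18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
20. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
21. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press (2014)
22. Shehu, Y., Iyiola, O.S.: Iterative algorithms for solving fixed point problems and variational inequalities with uniformly continuous monotone operators. Numer. Algorithms **79**, 529–553 (2018)
23. Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**, 3641–3645 (1997)
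24. Wangkeeree, R., Wangkeeree, R.: The shrinking projection method for solving variational inequality problems and fixed point problems in Banach spaces. Abstr. Appl. Anal. **2009**, Article ID 624798
25. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
26. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier, Amsterdam (2001)
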